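# Noisy Recurrent Networks as Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

Noise reduces a recurrent network with bounded state to a finite automaton. The cell state of an LSTM is unbounded, and experiments have suggested that it keeps the power of a counter machine under noise. We prove that it does not. Any recurrent system that accepts a non-regular language under Gaussian noise must move its state an average distance $\Omega(\sqrt{\log n})$ per symbol. This holds for arbitrary transition functions, and the rate is sharp. Gated architectures move at bounded speed, so noisy saturated LSTMs accept exactly the regular languages. If no part of the state is protected from noise, gated networks accept exactly the languages of two-variable first-order logic. The advantage of the LSTM survives in two other forms. It counts to $n$ with $\Theta(\log\log n)$ noisy cells, where bounded-state networks need $\Omega(\log n)$ units. If it may pause between symbols, it decides every decidable language.

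## 1 Introduction

The usual account of how LSTMs differ from simpler recurrent networks is that they can count. Weiss et al. (2018) show that LSTM cells can act as counters. Merrill (2019) formalizes the distinction by scaling the weights until every gate saturates. In this limit, simple recurrent networks (SRNs) and GRUs become finite automata, while LSTMs accept languages such as $a^nb^n$. Saturation has since been used to classify many architectures (Merrill et al., 2020).

The main objection to this analysis is that unsaturated networks can do more. Merrill (2019) finds that trained SRNs and GRUs count too. When he adds Gaussian noise to the recurrent state, however, only the LSTM keeps counting. He suggests that saturation describes the strategies that survive noise. We ask whether this is true.

For bounded state, the effect of noise is well understood. Rabin (1963) proves that probabilistic finite automata with bounded error accept only regular languages. Casey (1996) and Maass and Orponen (1998) prove the same for noisy analog systems with bounded state. Under Gaussian noise, Maass and Sontag (1999) narrow the class to the definite languages. Ben-Hur et al. (2004) allow general state spaces, but they require a compactness condition on the state distributions, which a single LSTM counter violates. Recent limits on counting by fast-weight layers assume strictly stable updates (Li et al., 2026). None of these results covers the unbounded memory that distinguishes the LSTM.

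We replace compactness by a bound on the *speed* of the state (Section 2). Our main theorem says that speed $o(\sqrt{\log n})$ yields only regular languages, while speed $O(\sqrt{\log n})$ yields all real-time counter languages (Section 3). We use it to characterize noisy LSTMs and general gated networks (Section 4). Section 5 then proves two separations between LSTMs and bounded-state networks that do hold under noise.

## 2 Introducing the Noisy Analysis

Fix a finite alphabet $\Sigma$ and a noise level $\sigma>0$. Throughout, $\xi,\xi_1,\xi_2,\dots$ are independent $N(0,\sigma^2I_k)$ vectors, and $|\cdot|$ is the Euclidean norm.

**Definition 2.1** (Noisy acceptor). A noisy acceptor has a finite set $Q$, an initial configuration $(q_0,s_0)\in Q\times\mathbb R^k$, a Borel map $F_a$ from $Q\times\mathbb R^k$ to itself for each $a\in\Sigma$, and a Borel readout $\alpha:Q\times\mathbb R^k\to[0,1]$. On input $x_1\cdots x_n$, it computes

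$$z_t=(q_t,s_t)=F_{x_t}(q_{t-1},\,s_{t-1}+\xi_t)$$

and accepts with probability $\mathbb E\,\alpha(z_n)$.

We call $s_t$ the *state* and $q_t$ the *control*. The control is exempt from noise. The maps $F_a$ need not be continuous or computable.

**Definition 2.2** (Noisy acceptance). The acceptor accepts $L$ with gap $\gamma>0$ if its acceptance probability is at least $\frac12+\gamma$ on $L$ and at most $\frac12-\gamma$ outside $L$. It accepts $L$ if it does so with some gap.

Rabin's argument considers the law of $(q_n,s_n+\xi_{n+1})$ after each prefix. If two such laws are at total variation distance less than $2\gamma$, no nonempty suffix separates the prefixes. So $L$ is regular whenever these laws form a totally bounded set, as they do for bounded state.

To see why we need something else, take the counter $s_t=s_{t-1}+\xi_t+1$. Its value after $n$ steps is about $n\pm\sigma\sqrt n$. The laws at $n=4,16,64,\dots$ become nearly disjoint, so this one noisy cell has infinitely many distinguishable states. What it cannot do is tell $n$ from $n+1$. This suggests measuring how far each symbol moves the state.

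**Definition 2.3** (Speed). The speed of an acceptor at length $n$ is

$$S(n)=\max_{x\in\Sigma^n}\ \frac1n\sum_{t=1}^n\mathbb E\,|s_t-s_{t-1}|.$$

Since speed is an average, occasional large jumps, such as resetting a counter, are compatible with bounded speed.

## 3 The Speed Gap

**Theorem 3.1** (Speed gap). *There are $c>0$ and $N_0$, depending only on $|Q|$, $|\Sigma|$ and $\gamma$, with the following property. If a noisy acceptor accepts $L$ with gap $\gamma$, and*

$$S(N)\le c\,\sigma\sqrt{\ln N}$$

*for at least one $N\ge N_0$, then $L$ is regular. The size of its minimal automaton is bounded in terms of $N$ and $|\Sigma|$.*

Appendix A gives the proof. The conditional probability of acceptance is a bounded martingale, so a typical short stretch of input contributes variance $O(1/N)$. In such a stretch, the noise undoes the effect of a few symbols with probability roughly $\exp(-O(S(N)^2/\sigma^2))$. If this is much larger than $1/N$, undoing them cannot matter, and they can be deleted. Ramsey's theorem finds symbols whose effect on the control can also be undone.

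The bound is optimal up to its constant. By a real-time counter machine we mean a finite automaton with finitely many counters, each of which it can test for zero and then change by at most one or reset, once per symbol (Fischer et al., 1968; Merrill, 2020).

**Theorem 3.2** (Sharpness). *Every language of a real-time counter machine is accepted, with arbitrarily small error, by a noisy acceptor with $S(n)=O(\sigma\sqrt{\log n})$.*

## 4 Gated Networks

### 4.1 General Gating

Many recurrent architectures update their memory by shrinking each unit and adding a bounded term.

**Definition 4.1** (Gated network). A noisy acceptor is gated if, for some constant $B$,

$$s_t=f_t\odot(s_{t-1}+\xi_t)+u_t,\qquad f_t\in[0,1]^k,\quad u_t\in[-B,B]^k.$$

Here $f_t$ and $u_t$ are arbitrary Borel functions of $x_t$, $q_{t-1}$ and $s_{t-1}+\xi_t$.

An SRN has $f_t=0$, and a GRU takes $f_t$ to be its update gate. An LSTM with $\tanh$ output is gated when noise is added to both its cell state and its hidden state. Stacks of these layers are also gated, whether saturated or not. The definition further includes linear attention (Katharopoulos et al., 2020) and selective state-space layers (Gu and Dao, 2023), provided that their write terms are bounded, they have no positional input, and every real vector carried between steps receives noise.

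**Lemma 4.1** (Gated speed). *A gated network has $S(n)\le\|s_0\|_1+2k(\sigma+B)$.*

*Proof.* Consider one coordinate, and let $y=s_{t-1}+\xi_t$. Since $|s_t|\le f_t|y|+|u_t|$, we have $(1-f_t)|y|\le|s_{t-1}|-|s_t|+|\xi_t|+|u_t|$. Therefore

$$|s_t-s_{t-1}|\le|s_{t-1}|-|s_t|+2|\xi_t|+2|u_t|.\tag{1}$$

Sum over time and coordinates, and take expectations. ∎

**Theorem 4.1** (Gated upper bound). *For every $\sigma>0$, gated networks accept only regular languages.*

*Proof.* By Lemma 4.1, the hypothesis of Theorem 3.1 holds for large $N$. ∎

This remains true for gates in $[-1,1]$. Store in the control the running product of the signs of each gate, counting zero as positive, and multiply each unit by its stored sign. The new gates are nonnegative, and the law of the noise is unchanged.

### 4.2 Long Short-Term Memory Networks

Merrill (2019) perturbs only the cell state of the LSTM and leaves its hidden state clean. We follow this protocol.

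**Definition 4.2** (Noisy saturated LSTM). Starting from $c_0=h_0=0$, the network computes

$$c_t=f_t\odot(c_{t-1}+\xi_t)+i_t\odot\tilde c_t,\qquad h_t=o_t\odot\tanh(c_t).$$

Each entry of $f_t,i_t,o_t\in\{0,1\}^k$ and $\tilde c_t\in\{-1,1\}^k$ is a linear threshold function of $h_{t-1}$ and the one-hot symbol $x_t$. Each output bit is a linear threshold function of $h_t$.

This is the large-weight limit of an LSTM whenever no preactivation is exactly zero. Our results about it also hold with the identity in place of $\tanh$.

**Theorem 4.2** (Noisy LSTM characterization). *For every $\sigma>0$, noisy saturated LSTMs accept exactly the regular languages. The size of the minimal automaton is bounded in terms of $k$, $|\Sigma|$, $\sigma$ and $\gamma$, independently of the weights.*

*Proof.* The vector $h_t$ matters only through $4k|\Sigma|+1$ threshold tests: one for each gate and possible next symbol, and one for the output. Take their outcomes as the control and $c_t$ as the state. This is a gated network with

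$$|Q|\le2^{4k|\Sigma|+1},\qquad S(n)\le2k(\sigma+1),\tag{2}$$

so Theorem 3.1 applies. Lemma C.1 gives the converse. ∎

An LSTM with finite weights, $\tanh$ output and a clean hidden state is an easier case. Its gates stay in a compact subinterval of $(0,1)$, so $\mathbb E|c_t|$ is uniformly bounded. The pair $(h_{t+1},c_{t+1}+\xi_{t+2})$ carries all information about the past, and its conditional density depends continuously in $L^1$ on $(h_t,c_t)$. Its laws are therefore totally bounded, and Rabin's argument applies.

Thus, with or without saturation, no noisy LSTM of this standard form accepts $a^nb^n$, majority, or balanced parentheses.

### 4.3 Networks Without Control

We next ask what remains when nothing is protected from noise, so that $|Q|=1$. With bounded state, only the definite languages remain, whose membership depends on a bounded suffix (Maass and Sontag, 1999). A gated network can do better, because it can protect a bit by letting its magnitude grow.

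Let $\mathrm{FO}^2$ be the class of languages definable in first-order logic with the order relation and two variable names. A *monomial* is a language $A_0^*a_1A_1^*\cdots a_mA_m^*$ with $A_j\subseteq\Sigma$ and $a_j\in\Sigma$. It is *unambiguous* if each of its words has only one such factorization. For a regular language, the following are equivalent (Schützenberger, 1976; Thérien and Wilke, 1998; see Diekert et al., 2008):

1. It belongs to $\mathrm{FO}^2$.
2. It is a finite union of unambiguous monomials.
3. Its syntactic monoid satisfies $(vw)^\omega v(vw)^\omega=(vw)^\omega$, where $\omega\geq 1$ is an exponent that makes every element idempotent.

**Theorem 4.3** (Characterization without control). *For every $\sigma>0$, gated networks with $|Q|=1$ accept exactly $\mathrm{FO}^2$. The upper bound holds for every noisy acceptor with $|Q|=1$ and $S(n)=o(\sqrt{\log n})$.*

The proof is in Appendix B. The lower bound uses gates that depend only on the current symbol and the signs of the noisy units. We do not claim that the particular gates of an LSTM or GRU attain the whole class.

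For example, such a network can remember indefinitely which symbol preceded the first $b$. It cannot compute parity or detect the factor $aa$ in a string over $\{a,b\}$.

### 4.4 Noisy Complexity Hierarchy

Writing $\mathrm{DEF}$ for the definite languages and $\mathrm{RL}$ for the regular languages, we have $\mathrm{DEF}\subsetneq\mathrm{FO}^2\subsetneq\mathrm{RL}$ and the following classification.

| | No control | Finite control |
|---|---|---|
| Bounded state (known) | $\mathrm{DEF}$ | $\mathrm{RL}$ |
| Gated, unbounded state | $\mathrm{FO}^2$ | $\mathrm{RL}$ |

## 5 Separations That Survive Noise

### 5.1 Counting

Theorem 4.2 is consistent with the experiment of Merrill (2019), which measures per-symbol accuracy on $a^nb^nc$. A single noisy cell locates the end of the $b$ block to within about $\sigma\sqrt{2n}$ positions. For $\sigma=0.1$ and $n=2200$, this is about 7 positions out of 4401. High accuracy therefore requires only approximate counting. We consider the exact version of the task, with an output bit that *signals* when $c$ is predicted.

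**Definition 5.1** (Counting to $n$). A network counts to $n$ if, for each $1\le m\le n$, with probability at least $2/3$ on input $a^mb^m$, it signals after the last $b$ and after no earlier $b$.

**Theorem 5.1** (LSTM counting). *For fixed $\sigma>0$, the least number of cells with which a noisy saturated LSTM counts to $n$ is $\Theta(\log\log n)$.*

Lemmas C.2 and C.3 prove the two bounds. The construction uses an exact clock of period $P$ to remove the noise from a cell that runs for almost $P^2$ steps. Each new level thus nearly squares the range. Bounded units cannot do this.

**Theorem 5.2** (Bounded-state counting). *If a noisy acceptor with state in $[-1,1]^k$ counts to $n$, then $n\le\frac32|Q|(1+1/\sigma)^k$.*

*Proof.* Let $p_m(q,y)$ be the probability that the first signal on a block of $b$s comes at the $m$th one, starting from control $q$ and noisy state $y$. Then $\sum_mp_m\le1$. After any prefix, the density of $y$ is at most $\rho(y)$, the maximum of the $N(s,\sigma^2I)$ densities over $s\in[-1,1]^k$. Summing the $n$ success probabilities gives

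$$\tfrac23n\le|Q|\int\rho=|Q|\Big(1+\frac{2}{\sigma\sqrt{2\pi}}\Big)^k.\qquad∎$$

So an SRN, or a GRU clipped to its noiseless range, needs $\Omega(\log n)$ units. This holds even if it is given the same $2^{O(k)}$ clean control states as the LSTM.

### 5.2 Pausing

A *self-paced* network reads a string followed by an end marker. Additional output bits determine when it advances to the next symbol and when it halts. Pausing does not help a bounded-state network, since Rabin's argument applies at the moments when it advances. The LSTM behaves very differently.

**Theorem 5.3** (Self-paced LSTM). *For every decidable language $L$ and all $\sigma,\varepsilon>0$, some self-paced noisy saturated LSTM halts with the correct answer with probability at least $1-\varepsilon$ on every input.*

The proof is in Appendix C. It shows that a noisy LSTM has reliable unbounded memory. Theorem 4.2 holds because the network cannot write to that memory as fast as the input arrives.

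## 6 Conclusion

Under Gaussian noise, accepting a non-regular language requires speed of order $\sqrt{\log n}$, and gating does not provide it. The separation between counter machines and finite automata found in saturated networks therefore disappears under noise of any fixed size. The distinction between the architectures persists as an exponential gap in the number of units, and as a gap between decidable and regular languages when pauses are allowed.

Our results concern networks that are noisy at test time, so they leave open what noise during training alone encourages a network to learn. They also use the unbounded support of the noise. With small bounded noise and arbitrary gates, rounding to the nearest integer gives an exact counter.

## A Speed Lemmas

We begin with a standard change of measure.

**Lemma A.1** (Gaussian transfer). *For bounded Borel $\varphi:\mathbb R^k\to\mathbb R$ and all $s,s'$,*

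$$\big(\mathbb E\,\varphi(s+\xi)\big)^2\le e^{|s-s'|^2/\sigma^2}\ \mathbb E\big[\varphi(s'+\xi)^2\big].$$

*Proof.* The likelihood ratio of $N(s,\sigma^2I)$ to $N(s',\sigma^2I)$ has second moment $e^{|s-s'|^2/\sigma^2}$ under the latter. Apply Cauchy–Schwarz. ∎

For $x\in\Sigma^N$, write $x_{(t,t']}=x_{t+1}\cdots x_{t'}$. A *window* of width $W$ is a block of steps $T+1,\dots,T+W\le N$, where $T$ is a multiple of $W$. For a given window, let $\Delta$ be the random set of control transitions $(q_{j-1},x_j,q_j)$ that the run uses there. For $T\le t<t'<T+W$, let $\mathrm{Loop}(t,t')$ be the event that $\Delta$ contains a path from $q_t$ to $q_t$ labeled $x_{(t,t']}$. The run itself need not follow this path.

**Lemma A.2** (Deletion). *Fix $|Q|$, $W$ and $\varepsilon\in(0,1)$. There are $c>0$ and $N_0$, depending only on these, such that the following holds. Suppose $N\ge N_0$ and $S(N)\le c\sigma\sqrt{\ln N}$. Let $x\in\Sigma^N$, and let $g_1,g_2:Q\times\mathbb R^k\to[0,1]$ be Borel.*

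*Then at least a third of the windows have this property: for all $T\le t<t'<T+W$, deleting $x_{(t,t']}$ changes the expectation of each $g_i$ at the final configuration by at most*

$$3\varepsilon+\Pr[\text{not }\mathrm{Loop}(t,t')].$$

*Proof.* Put $S=c\sigma\sqrt{\ln N}$, with $c$ to be chosen, and assume $N\ge W$.

*Choosing the windows.* For $g\in\{g_1,g_2\}$, let $H_t(z)$ be the expected final value of $g$ when the acceptor starts at $z$ and reads $x_{(t,N]}$. For $t<N$,

$$H_t(q,s)=\mathbb E\,\varphi_t(q,s+\xi),\qquad\text{where }\varphi_t=H_{t+1}\circ F_{x_{t+1}}.$$

The process $M_t=H_t(z_t)$ is a martingale in $[0,1]$, so $\sum_t\mathbb E(M_t-M_{t-1})^2\le1$. There are at least $N/(2W)$ windows. By Markov's inequality, at least a third of them satisfy both of the following:

- The expected length of the path of the state in the window is at most $6WS$.
- For each $g_i$, the sum of $\mathbb E(M_j-M_{j-1})^2$ over the window is at most $12W/N$.

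Fix such a window and a pair $t<t'$ as in the statement. Set

$$R=6WS/\varepsilon,\qquad\beta=\frac{\varepsilon}{W|Q|},\qquad\pi=\beta^2e^{-9R^2/\sigma^2}.$$

We write $\mathcal B(s,R)$ for the closed ball of radius $R$ about $s$.

*Repeating transitions.* Call a transition $(p,a,p')$ *available at* $s$ if

$$\Pr\big[F_a(p,s+\xi)\in\{p'\}\times\mathcal B(s,R)\big]\ge\beta.$$

Let $G$ be the event that the path in the window has length at most $R$ and each of its steps uses a transition available at that step's starting state. The length exceeds $R$ with probability at most $\varepsilon$. A given step has length at most $R$ and uses an unavailable transition with probability at most $|Q|\beta$. Hence $\Pr[G]\ge1-2\varepsilon$.

Call a configuration $(q,s)$ *returning* if a fresh run from it on $x_{(t,t']}$ ends in $\{q\}\times\mathcal B(s,2R)$ with probability at least $\pi^W$. We claim that $z_t$ is returning whenever $G$ and $\mathrm{Loop}(t,t')$ both hold.

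Indeed, on $G$ each $(p,a,p')\in\Delta$ is available at some $s^*\in\mathcal B(s_t,R)$. Any $s'\in\mathcal B(s_t,2R)$ is within $3R$ of $s^*$. Lemma A.1, applied to an indicator function, gives

$$\Pr\big[F_a(p,s'+\xi)\in\{p'\}\times\mathcal B(s^*,R)\big]\ge\pi.$$

Since $\mathcal B(s^*,R)\subseteq\mathcal B(s_t,2R)$, we can apply this bound successively along the loop. This proves the claim, and so

$$\Pr[z_t\text{ is not returning}]\le2\varepsilon+\Pr[\text{not }\mathrm{Loop}(t,t')].\tag{3}$$

*Deleting the factor.* The expected final value of $g$ is $\mathbb EH_t(z_t)$ before the deletion and $\mathbb EH_{t'}(z_t)$ after it. For a run started at $z$ at time $t$, define

$$V(z)=\mathbb E\big[(\varphi_{t'}(q_{t'},s_{t'}+\xi_{t'+1})-H_t(z))^2\big].$$

Orthogonality of martingale increments gives $\mathbb EV(z_t)=\mathbb E(M_{t'+1}-M_t)^2\le12W/N$.

If $z=(q,s)$ is returning, then by averaging some $s'\in\mathcal B(s,2R)$ satisfies

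$$\mathbb E\big[(\varphi_{t'}(q,s'+\xi)-H_t(z))^2\big]\le\pi^{-W}V(z).$$

Lemma A.1 now yields $(H_{t'}(z)-H_t(z))^2\le e^{4R^2/\sigma^2}\pi^{-W}V(z)$. Thus returning configurations contribute at most

$$\Big(12W\beta^{-2W}\,e^{(9W+4)R^2/\sigma^2}\big/N\Big)^{1/2}$$

to $\mathbb E|H_{t'}(z_t)-H_t(z_t)|$. Since $R^2/\sigma^2=(6Wc/\varepsilon)^2\ln N$, we can choose $c$ so that the exponential is at most $\sqrt N$. The contribution is then at most $\varepsilon$ for large $N$. Adding (3) completes the proof. ∎

The passage from deletions to regularity below adapts the induction of Ehrenfeucht et al. (1981).

**Proof of Theorem 3.1.** Let $\varepsilon=\gamma/4$ and $K=\lceil|Q|/\varepsilon\rceil$. Define the *color* of a word to be the set of pairs $(\Delta,q)$, with $\Delta\subseteq Q\times\Sigma\times Q$, such that the word labels a path from $q$ to $q$ in $\Delta$. There are finitely many colors. By Ramsey's theorem, we can choose $W$, depending only on $|Q|$, $|\Sigma|$ and $K$, so that every window contains times

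$$T\le t_1<\dots<t_{K+1}<T+W$$

for which all factors $x_{(t_i,t_j]}$ with $i<j$ have the same color. Take $c$ and $N_0$ from Lemma A.2.

Given $x\in\Sigma^N$ and $g_1,g_2$, choose a window provided by that lemma, and choose such times in it. In any run, all but at most $|Q|$ indices $i\le K$ have $q_{t_i}=q_{t_j}$ for some $j>i$. For these indices $\mathrm{Loop}(t_i,t_j)$ holds. Since the colors agree, $\mathrm{Loop}(t_i,t_{i+1})$ holds too. By averaging, for some fixed $i$ the latter event fails with probability at most $|Q|/K\le\varepsilon$. Deleting $x_{(t_i,t_{i+1}]}$ then changes both expectations by at most $\gamma$.

For each word $w$, let $L_w=\{v:vw\in L\}$. We claim that if $L_w$ and $L_{w'}$ agree on words shorter than $N$, they are equal. Otherwise, write a shortest word on which they differ as $xy$, with $x\in\Sigma^N$. Let $g_1(z)$ and $g_2(z)$ be the probabilities of accepting $yw$ and $yw'$ from $z$. We can delete a nonempty factor of $x$ and change both acceptance probabilities by less than $2\gamma$. This preserves membership in both $L_w$ and $L_{w'}$, contradicting minimality.

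The number of distinct sets $L_w$ is therefore bounded in terms of $N$ and $|\Sigma|$. The Myhill–Nerode class of a word is determined by which of these sets contain it, so the theorem follows. ∎

**Proof of Theorem 3.2.** For a large constant $K$, put $D_j=K\sigma\sqrt{\ln(j+2)}$ and $\tau_j=\sum_{i<j}D_i$. Keep the machine's finite state and verdict in the control. Encode its counter vector $v\in\mathbb Z^{k-1}$ at time $j$ by the state $(\tau_j,D_jv)$.

Given a noisy state, the acceptor finds the $j$ for which $\tau_j$ is nearest to the first coordinate. It divides the other coordinates by $D_j$ and rounds them to the nearest integers in $[-j,j]$. It then performs one step of the machine and encodes the result for time $j+1$.

Every step is correct if, for all $j$, each coordinate of $\xi_{j+1}$ has magnitude less than $D_j/3$. This fails with probability at most $2k\sum_{j\geq 0}(j+2)^{-K^2/18}$, which tends to zero as $K$ grows.

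It remains to bound the speed, including on runs with errors. Clipping and resetting shrink a coordinate toward zero. Rounding, incrementing and rescaling move it by $O(D_j)$, since $j(D_{j+1}-D_j)=O(D_j)$. So each update has the form in Definition 4.1, except that $|u_t|=O(D_j)$ for the decoded time $j$. The decoded time grows by at most $1+2|\xi_t|/D_0$ per step, so its mean at step $t$ is $O(t)$. Jensen's inequality gives $\mathbb E|u_t|=O(\sigma\sqrt{\log(t+2)})$, and summing (1) proves the bound. ∎

## B Subregular Lemmas

Together, the following two lemmas prove Theorem 4.3.

**Lemma B.1** (Upper bound without control). *If $|Q|=1$ and $S(n)=o(\sqrt{\log n})$, then any accepted language $L$ is in $\mathrm{FO}^2$.*

*Proof.* By Theorem 3.1, $L$ is regular. Let $\omega$ be an idempotent exponent of its syntactic monoid. Fix words $p,v,w,p'$ with $vw$ nonempty, and consider $x=p(vw)^np'$.

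Apply Lemma A.2 with $W=2|vw|+1$, $\varepsilon=\gamma/3$ and $g_1=g_2=\alpha$. Because $|Q|=1$, every Loop event is certain. For large $n$, one of the windows provided lies inside $(vw)^n$ with at least $\omega$ complete blocks $vw$ on each side. It contains a complete block ending before its last symbol. Deleting any factor of this block preserves membership in $L$.

Deleting the whole block shows that membership of $p(vw)^np'$ is eventually constant in $n$. This holds in every context $p,p'$, and the powers of $vw$ in the monoid are periodic from exponent $\omega$ onward. Hence $(vw)^i=(vw)^\omega$ in the monoid for all $i\ge\omega$.

Deleting only $w$ produces $p(vw)^iv(vw)^jp'$ with $i,j\ge\omega$. Hence $(vw)^\omega v(vw)^\omega$ and $(vw)^\omega$ agree in every context, which is the required identity. ∎

**Lemma B.2** (Lower bound without control). *Every language in $\mathrm{FO}^2$ is accepted with arbitrarily small error by a gated network with $|Q|=1$.*

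*Proof.* Consider gated networks whose updates depend only on the symbol and the signs of the noisy state, and whose verdict depends only on the signs of $s_n+\xi_{n+1}$. Averaging over $\xi_{n+1}$ defines the readout $\alpha$. Let $\mathcal C$ be the class of languages that they accept with arbitrarily small error. It contains $\Sigma^*$, and running networks in parallel shows that it is closed under Boolean operations.

A *latch* is a unit that is written using $f=0$ and $u=\pm B$. At other steps it uses $f=1$ and $u=B\operatorname{sgn}(y)$, where $y$ is its noisy value. After a write of $+B$, as long as it is read correctly, its $j$th reading is $jB$ plus a sum of $j$ noise terms. The case $-B$ is symmetric. So all readings before the next write are correct except with probability $\sum_{j\ge1}e^{-jB^2/(2\sigma^2)}$, which is small for large $B$. We can also restart a subnetwork exactly, by setting $f=0$ and writing its initial state.

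Define

$$K\triangleleft_aL=\{vaw:v\in K,\ w\in L,\ a\text{ does not occur in }v\},$$
$$K\triangleright_aL=\{vaw:v\in K,\ w\in L,\ a\text{ does not occur in }w\}.$$

We show that $\mathcal C$ is closed under both operations. Use networks for $K$ and $L$, together with two latches that are initially negative. A *trigger* does three things. It makes the first latch positive, copies the $K$ network's verdict on the preceding prefix into the second latch, and restarts the $L$ network. We accept if both latches are positive and the $L$ network accepts.

For $\triangleleft_a$, trigger when the symbol is $a$ and the first latch reads negative. Unless that latch fails during one of its at most two holding periods, the only trigger is at the first $a$. For $\triangleright_a$, trigger at every $a$, so that only the last trigger matters. In both cases, the error is at most the errors of the two subnetworks plus three latch failure probabilities.

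It remains to obtain each unambiguous monomial $P=A_0^*a_1\cdots a_mA_m^*$. We use the standard splitting at a first or last occurrence (see Diekert et al., 2008), by induction on $m$. For $m=0$, $P$ is the complement of $\bigcup_{a\notin A_0}\Sigma^*\triangleleft_a\Sigma^*$.

For $m\ge1$, some $a_i$ lies outside $A_0\cap A_m$, since otherwise $(a_1\cdots a_m)^2$ has two factorizations. Suppose $a=a_i\notin A_0$, and take the least $i$ with $a_i=a$. The other case is symmetric and uses $\triangleright_a$. Writing $P_{j,l}=A_j^*a_{j+1}\cdots a_lA_l^*$, we have

$$P=(P_{0,i-1}\triangleleft_aP_{i,m})\ \cup\bigcup_{1\le j<i,\ a\in A_j}(P_{0,j}\triangleleft_aP_{j,m}).$$

Each monomial on the right is unambiguous and has fewer than $m$ marked letters. Hence $P\in\mathcal C$. ∎

## C LSTM Lemmas

Call an affine function of $h_t$ a *bit* if it takes only the values $0$ and $1$. A *logic cell* has $f=0$ and $o=\tilde c=1$. Its output is exactly $i_t\tanh1$, so it stores the result of any threshold test of $(x_t,h_{t-1})$ as a bit. In particular, it can store a conjunction of bits, negated bits and a condition on the symbol. It can also compare another cell with a constant, provided that cell's output gate is open.

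**Lemma C.1** (Finite control). *A noisy saturated LSTM can simulate any deterministic finite automaton without error.*

*Proof.* This is the classical threshold construction (Minsky, 1967). Use one logic cell for each pair of a previous state and a current symbol. The indicator of a noninitial state is the sum of the bits for the pairs leading to it. The indicator of the initial state is one minus the other indicators. ∎

**Lemma C.2** (Counting construction). *For fixed $\sigma$, a noisy saturated LSTM counts to $n$ with $O(\log\log n)$ cells.*

*Proof.* Assume $n\ge4$. Let $J=\lceil\log_2\log_2n\rceil$, and let $K$ be the least power of two that is at least $\max(4,\,64\sigma^2\ln(12nJ))$. Define periods $P_j=K\,2^{2^j}$ for $0\le j\le J$. Each divides the next, and

$$P_0\ge8,\qquad P_{j-1}^2/P_j=K,\qquad P_J>n.$$

Fix an input $a^mb^m$ with $m\le n$. Let $d_t$ be the number of $a$s minus the number of $b$s read by time $t$.

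Level $0$ stores $d_t\bmod P_0$ exactly in binary. A digit flips on $a$ if all lower digits are one, and on $b$ if they are all zero. Its new value is therefore its old value plus two conjunctions minus two conjunctions, which takes five logic cells.

Each level $j\ge1$ has one noisy cell $c^j$ with its input and output gates open. It also has a *flag*, which is one at time $t\ge1$ exactly when

$$c^j_{t-1}<-P_j+\tfrac12P_{j-1},\quad\text{or}\quad-\tfrac12P_{j-1}<c^j_{t-1}\le\tfrac12P_{j-1},\quad\text{or}\quad c^j_{t-1}>P_j-\tfrac12P_{j-1}.$$

The flag is a signed sum of four logic cells, and it is zero at time $0$. *Pulse $j$* holds when all binary digits are zero and flags $1,\dots,j$ are one. This is a threshold test. The cell $c^j$ adds $d_t-d_{t-1}$ at step $t$, and its forget gate is zero exactly when pulse $j$ held at time $t-1$. The signal is pulse $J$.

Let $\tau_j(t)$ be the last time before $t$ at which $P_j$ divides $d$. The input changes direction only once, so $t-\tau_j(t)\le2P_j$. Suppose that, at all positive times before $t$, pulse $j$ has held exactly when $P_j\mid d$. Then

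$$c^j_t=d_t-d_{\tau_j(t)}+\eta_{j,t},$$

where $\eta_{j,t}$ is a sum of at most $2P_j$ noise terms over an interval determined by the input. Each such sum satisfies

$$\Pr\big[|\eta_{j,t}|>P_{j-1}/4\big]\le2e^{-K/(64\sigma^2)}.$$

There are at most $2nJ$ of them. So with probability at least $2/3$, all are within these bounds.

On this event, we show by induction on $t\geq 1$, and then on $j$, that pulse $j$ holds exactly when $P_j\mid d_t$. This is clear for $t=1$ and for $j=0$. If $P_{j-1}\nmid d_t$, pulse $j-1$ fails, and so does pulse $j$. Otherwise, $e=d_t-d_{\tau_j(t-1)}$ is a multiple of $P_{j-1}$ with $|e|\le P_j+1$, and hence $|e|\le P_j$. Moreover,

$$|c^j_{t-1}-e|\le1+P_{j-1}/4<P_{j-1}/2.$$

Thus flag $j$ is one exactly when $e\in\{-P_j,0,P_j\}$, that is, when $P_j\mid d_t$.

Since $P_J>n$, the signal occurs exactly when $d_t=0$. The network has $5\log_2P_0+5J=O(\log\log n)$ cells. ∎

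With $\tanh$ output, the flags rely on the exact hidden state of Definition 4.2. With identity output, the construction needs only weights of $O(\log n)$ bits.

**Lemma C.3** (Counting limit). *If a noisy acceptor has speed at most $S$ at every length and counts to $n$, then*

$$\lfloor n/2\rfloor\le\max\Big(48|Q|,\ 60000\,e^{(2400|Q|S/\sigma)^2}\Big).$$

*By (2), a noisy saturated LSTM therefore needs $\Omega(\log\log n)$ cells.*

*Proof.* Let $N=\lfloor n/2\rfloor$, and assume $N\ge48|Q|$. Let $H_{m,r}(z)$ be the probability that, from $z$ on input $a^rbbb\cdots$, the first signal among the $b$s comes at the $m$th one.

Run the acceptor on a string of $a$s. For each $m$, the sequence $H_{m,m-t}(z_t)$, for $0\le t\le m$, is a martingale in $[0,1]$. For $1\le t,r\le N$, take $m=t+r$, and let $V_{t,r}$ be the conditional variance, given $z_t$, of the increment from time $t$ to time $t+1$. Fewer than $2N$ martingales occur, so $\sum_{t,r}\mathbb EV_{t,r}\le2N$. Fix $r$ with $\sum_t\mathbb EV_{t,r}\le2$.

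Call a time $1\le t\le N$ *correct* if $H_{t+r,r}(z_t)\ge3/5$. This quantity has mean at least $2/3$, so each time is correct with probability at least $1/6$. With probability at least $1/12$, at least $N/12$ times are correct. By Markov's inequality, some run with this many correct times also satisfies

$$\sum_{t\le N}V_{t,r}\le100,\qquad\sum_{t\le N}|s_t-s_{t-1}|\le50NS.$$

In this run, at least $N/24$ correct times have $V_{t,r}\le2400/N$. At least $N/(24|Q|)\geq 2$ of these share one control state $q$. By the bound on path length, two of them, $t<t'$, satisfy $|s_t-s_{t'}|\le2400|Q|S$.

The first signal cannot come at both $t+r$ and $t'+r$. Hence $H_{t+r,r}(z_t)\ge3/5$, while $H_{t+r,r}(z_{t'})\le2/5$. Apply Lemma A.1 to

$$\varphi(y)=H_{t+r,r-1}(F_a(q,y))-H_{t+r,r}(z_t),$$

which satisfies $\mathbb E[\varphi(s_t+\xi)^2]=V_{t,r}$. We obtain

$$\frac1{25}\le e^{(2400|Q|S/\sigma)^2}\cdot\frac{2400}N.\qquad∎$$

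Our last construction slows down as it runs and repeatedly restores its counters. Kilian and Siegelmann (1996) use this strategy to control deterministic errors in sigmoidal networks.

**Proof of Theorem 5.3.** Without a time limit, $L$ is decided by a machine with one-way input and finitely many nonnegative counters (Minsky, 1967). The counters start at zero, and each instruction changes them by at most one.

The construction of Lemma C.1 extends to a finite automaton that also reads the signs of some noisy cells, stored in logic cells with constant delay. Through the gates, it can increment, decrement, hold or reset each noisy cell. We use three timer cells and two cells per counter.

We simulate one instruction in each round $r=0,1,\dots$. At the start of round $r$, the timer has some value $U_r$. A counter of value $v$ is represented by a cell near $(v-\frac12)U_r$, whose sign tells whether $v>0$. A *tick* runs the timer down until it is negative, while running a freshly reset spare cell up. The two then exchange roles. Apart from errors, a tick lasts $U_r$ steps and preserves the timer value.

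A round first reads the signs and selects the instruction. It then does the following for each counter, with current cell $X$ and a freshly reset cell $X'$:

1. While $X$ is positive, decrease $X$ for one tick and increase $X'$ for two ticks.
2. Decrease $X'$ for one tick.
3. If the instruction changes this counter, move $X'$ in the corresponding direction for two ticks.

The cell $X'$ now replaces $X$. Finally, a freshly reset cell is increased for two ticks and becomes the timer.

Without errors, the new timer value is $2U_r$, and a counter with new value $v'$ is stored as $(v'-\frac12)2U_r$. Every sign test on a counter cell has margin at least $U_r/2$. The round takes at most $M_r=C(r+1)$ ticks, for a constant $C$. To initialize, the control runs the timer up for a large fixed number of steps and the counter cells down for half as many.

We now bound the errors. Let $e_r=U_r^{2/3}$. Suppose that each noisy cell receives total noise of magnitude at most $e_r$ on every interval within the first $2M_rU_r$ steps of round $r$. Suppose also that the analogous bound holds during initialization.

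Each tick then changes the timer value by $O(e_r)$, including the constant control delay. So every tick in the round lasts $U_r\pm O(M_re_r)$ steps, and $U_{r+1}=2U_r\pm O(M_re_r)$. Each counter cell acquires error $O(M_r^2e_r)$ during the round. In particular, each fresh cell ends within $O(M_r^2e_r)$ of $(v'-\frac12)U_{r+1}$. That cell is discarded in the next round, so errors accumulate over at most two rounds.

The implied constants do not depend on $U_0$. If $U_0$ is large enough, induction shows that $U_r\ge(3/2)^rU_0$, that round $r$ ends within $2M_rU_r$ steps, and that all its counter errors are below $U_r/2$. Every instruction is therefore simulated correctly.

Conditional on the past, the assumption for round $r$ fails with probability at most

$$O(M_r^2U_r^2)\exp\Big(-\frac{U_r^{1/3}}{4\sigma^2M_r}\Big).$$

Since $M_r$ grows linearly and $U_r$ at least geometrically, the sum of these bounds tends to zero as the initial timer value grows. So does the failure probability of the initialization. A sufficiently large initial value makes the total less than $\varepsilon$. ∎
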